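# Representation learning for quantum data without data extension: exact inference and a measurable evidence bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational training of a latent-variable model on quantum data starts by extending the data state to the latent system. Non-trivial extension maps are necessarily non-linear, and the bound on the log-likelihood that they give is in general not tight.

Here we show that such maps can be avoided. We replace the variational posterior by a positive operator on the visible system and two copies of the latent system. This gives evidence bounds that are expectation values on a single copy of the data. For every full-rank model one of them is exact for all data, which yields a monotone expectation-maximisation algorithm with the usual classical limit. Our main theorem concerns a second, explicit choice that does not require the model's posterior. For every data state and every full-rank model, its bound is at least as tight as that of every data extension, up to a tunable error that grows only logarithmically with the inverse smallest eigenvalue of the model. Given a block-encoding of the model's Hamiltonian, this bound can be estimated, up to the log-partition function, in time polynomial in the number of qubits, the energy scale, the inverse accuracy and the latent dimension. The number of queries is nearly linear in the latent dimension, which is optimal. As an application, we train well-conditioned priors of Leifer-Spekkens models with a fixed decoder, in polynomial time in the same sense and with a guarantee for arbitrary data.

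## 1 Introduction

A latent-variable model explains data through variables that are never observed. Maximum-likelihood training of such a model is awkward, because these variables have to be summed out inside a logarithm. The standard remedy is the *evidence bound*, which underlies both expectation-maximisation (EM) and variational autoencoders. It owes its success to two properties. It is an average over individual data points, so it can be estimated from samples. And it becomes exact when the model's own posterior is used for inference.

Lorenz, Brunner and Benedetti [LBB26] recently asked what becomes of this picture when the data are quantum states. In their framework a model is a joint state $\rho$ of a visible system $X$ and a latent system $Y$. The data state $\sigma$ on $X$ is extended to a joint state $\Phi(\sigma)$, and one minimises the right-hand side of the data processing inequality
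$$
D(\sigma\|\rho_X)\ \le\ D(\Phi(\sigma)\|\rho). \tag{1}
$$
They show that every non-trivial extension map $\Phi$ is non-linear. They also show that the Leifer-Spekkens (LS) construction supplies inference and generation exactly for models with a positive partial transpose (PPT). They point out that Eq. (1) cannot in general be saturated, and they leave open the construction of estimable objectives with bounds on sample and circuit complexity. Both properties of the classical bound are thus in question.

Other approaches meet related obstacles. Density-operator EM [VSKB25] is built on Eq. (1) and needs structural conditions to make it tight. The *em* algorithm of [KKH25] treats classical visible units. Without a latent system the objective is linear in the data and well understood [KW17, CB24]. With one, Wiebe and Wossnig [WW19] give an estimable bound for commuting hidden units, but it amounts to a product extension and so is loose even at the true model. Their general gradient method and the recent algorithm of Wilde [Wil25] work with the exact likelihood instead. Both approximate a logarithm or inverse square root of the density matrix $\rho_X$, whose smallest eigenvalue is exponentially small in the number of visible qubits.

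In this work we leave the data essentially alone and transform the model. This gives a family of objectives that are linear in $\sigma$, apart from the entropy of $\sigma$, which plays no role in training. For each full-rank model the family contains an exact member. It also contains explicit members $L_K$, indexed by $K\ge1$, for which
$$
D(\sigma\|\rho_X)\ \le\ L_K(\sigma,\rho)\ \le\ \min_{\omega:\ \omega_X=\sigma}D(\omega\|\rho)\ +\ \frac{d_Y^2}{K}\,\log\frac{eK^2}{\lambda_{\min}(\rho)} \tag{2}
$$
for all data $\sigma$ and all full-rank models $\rho$. Here $d_Y$ is the latent dimension. One observable therefore does as well, up to the stated error, as all non-linear extension maps at once.

The smallest eigenvalue enters Eq. (2) only through its logarithm, and we show how to measure the observable at a cost proportional to $\sqrt K$. So when $\rho=e^{-H}/Z$ is given through a Hamiltonian of polynomial norm and there are logarithmically many latent qubits, the data-dependent part of the objective can be estimated in polynomial time. No assumption on locality, commutativity or entanglement is needed. To our knowledge, even for one latent bit, no earlier objective for general non-commuting models bounds the visible divergence, nearly vanishes at the true model and has been shown to be estimable in polynomial time.

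Several ingredients come from earlier work. Our objectives are compressions of the relative operator entropy of Fujii and Kamei [FK89], whose trace is the Belavkin-Staszewski divergence [BS82]. The proof of Eq. (2) is a penalised version of the variational proof of data processing [PW75, Kos86]. The damped operator behind $L_K$ was used by Kuwahara [Kuw24] to approximate a partial trace, in his work on conditional mutual information. He notes that passing from that approximation to logarithms costs a factor $1/\lambda_{\min}$, which Eq. (2) avoids. Finally, $K$ plays the role of the sample count in importance-weighted autoencoders [BGS16].

Sec. 2 recalls the setting and shows that extension-based gradients can need exponentially many copies of the data. Sec. 3 introduces the new objectives and establishes exact inference and EM. Sec. 4 presents the main inequality, and Sec. 5 the measurement and its optimality. Sec. 6 derives training guarantees, and Sec. 7 discusses the limits of the results.

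## 2 Preliminaries

### 2.1 Evidence bounds, classical and quantum

For a joint distribution $p(x,y)$ and any conditional distribution $q(y|x)$, Jensen's inequality gives
$$
-\log p(x)\ \le\ \sum_y q(y|x)\log\frac{q(y|x)}{p(x,y)}, \tag{3}
$$
with equality for $q(y|x)=p(y|x)$. EM minimises the data average of the right-hand side alternately over $q$ and $p$ [DLR77, NH98].

In the quantum case, an *extension* of a state $\sigma$ on $X$ is a state $\omega$ on $XY$ with $\omega_X=\sigma$. A *data extension map* assigns an extension to every $\sigma$. We write
$$
D_{\rm ext}(\sigma,\rho):=\min_{\omega:\ \omega_X=\sigma}D(\omega\|\rho).
$$
This is the best value that the right-hand side of Eq. (1) can take, whichever state-over-time map or approximate inference scheme is used. It vanishes when $\rho_X=\sigma$.

### 2.2 Notation and conventions

All systems are finite-dimensional and logarithms are natural. We write $S(\sigma)$ for the von Neumann entropy and $D(\alpha\|\beta)=\operatorname{tr}[\alpha(\log\alpha-\log\beta)]$. Identity factors in tensor products are suppressed. Throughout, a *model* is a full-rank state $\rho$ on $XY$, while data states are arbitrary.

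Let $Y'$ be a copy of $Y$, and set
$$
|\Omega\rangle:=\sum_y|y\rangle_Y|y\rangle_{Y'},\qquad \Omega:=\mathrm{id}_X\otimes|\Omega\rangle .
$$
Then $\Omega^\dagger\rho\,\Omega=\rho_X$, and $B_Y|\Omega\rangle=B^T_{Y'}|\Omega\rangle$ for every operator $B$ on $Y$.

In computational statements, $X$ and $Y$ consist of $n$ qubits in total. A *block-encoding* of $B$ is a unitary whose compression to the all-zero state of its ancillas is $B$. A *call* is one use of it or its inverse, possibly controlled. We allow arbitrary two-qubit gates, and $\tilde O$ hides logarithmic factors.

### 2.3 The cost of non-linear data extension

It is suggested in [LBB26] that gradients of $D(\Phi(\sigma)\|\rho_\theta)$ be estimated by acting on several copies of the data. The following shows that exponentially many can be needed, whichever map is chosen.

Let $Y$ be one qubit. Let $\mathsf Z_1$ and $\mathsf Z_Y$ be Pauli operators on the first visible qubit and on $Y$, and consider the classical models
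$$
\rho_\theta=\frac{e^{\theta\,\mathsf Z_1\mathsf Z_Y}}{2d_X\cosh\theta}. \tag{4}
$$

**Proposition 1.** *Let $\Phi$ be any data extension map with $\Phi(\rho_{1,X})=\rho_1$. Estimating $\partial_\theta D(\Phi(\sigma)\|\rho_\theta)$ at $\theta=1$ to within $1/5$, with probability $2/3$ for every $\sigma$, needs at least $c\,d_X$ copies of $\sigma$. Here $c>0$ is a universal constant and $d_X$ is sufficiently large.*

*Proof.* See App. B.1. ∎

The hypothesis holds for every extended inference map of $\rho_1$ in the sense of [LBB26]. It also holds for the map that attains $D_{\rm ext}(\,\cdot\,,\rho_1)$. We will therefore compete with $D_{\rm ext}$ without ever computing it.

## 3 The framework

### 3.1 Proposals and their loss observables

The obvious analogue of $q(y|x)$ is a conditional state, that is, an operator $J\succ0$ on $XY$ with $\operatorname{tr}_YJ=\mathrm{id}_X$. This normalisation can be written as $\Omega^\dagger J\,\Omega=\mathrm{id}_X$. We keep the condition and allow the operator to act on $Y'$ as well.

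For $Q,A\succ0$ write
$$
\mathbf D(Q\|A):=-Q^{1/2}\log\big(Q^{-1/2}AQ^{-1/2}\big)\,Q^{1/2}.
$$

**Definition 2.** A *proposal* is an operator $Q\succ0$ on $XYY'$ with $\Omega^\dagger Q\,\Omega=\mathrm{id}_X$. For $A\succ0$ on $XYY'$, its *loss observable* is the Hermitian operator on $X$
$$
G_Q(A):=\Omega^\dagger\,\mathbf D(Q\|A)\,\Omega .
$$
For a model $\rho$ and data $\sigma$, the *objective* is $L_Q(\sigma,\rho):=\operatorname{tr}[\sigma\,G_Q(\rho)]-S(\sigma)$.

The normalisation of $Q$ says that $V:=Q^{1/2}\Omega$ is an isometry. Hence
$$
L_Q(\sigma,\rho)=D\big(V\sigma V^\dagger\,\big\|\,Q^{-1/2}\rho\,Q^{-1/2}\big). \tag{5}
$$
The data pass through an ordinary channel and are compared with a transformed, unnormalised version of the model. If $\rho$ and $Q=J\otimes\mathrm{id}_{Y'}$ are diagonal and encode $p(x,y)$ and $q(y|x)$, then $G_Q(\rho)$ is diagonal with the right-hand side of Eq. (3) as its entries.

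**Lemma 3.** *Let $Q$ be a proposal and $A\succ0$.*

1. *$G_Q(cA)=G_Q(A)-\log c$ for $c>0$, and $G_Q(A')\preceq G_Q(A)$ whenever $A'\succeq A$.*
2. *$\mathbf D(CQC^\dagger\|CAC^\dagger)=C\,\mathbf D(Q\|A)\,C^\dagger$ for invertible $C$.*
3. *If $-cA\preceq\Delta\preceq cA$, then $0\preceq\frac{d^2}{ds^2}G_Q(A+s\Delta)\big|_{s=0}\preceq2c^2$. In particular $G_Q$ is convex.*

*Proof.* See App. B.2. ∎

### 3.2 Exact inference

Given a model $\rho$, the map $U:=\rho^{1/2}\,\Omega\,\rho_X^{-1/2}$ is an isometry from $X$ to $XYY'$. With $\Pi:=\mathrm{id}-UU^\dagger$, define
$$
Q_\rho:=\rho^{1/2}\big(U\rho_X^{-1}U^\dagger+\Pi\,\rho_X^{-1}\,\Pi\big)\rho^{1/2}.
$$

**Theorem 4.** *For every proposal $Q$ and every $A\succ0$ we have $G_Q(A)\succeq-\log(\Omega^\dagger A\,\Omega)$. In particular, for every model $\rho$ and all data $\sigma$,*
$$
D(\sigma\|\rho_X)\le L_Q(\sigma,\rho).
$$
*Moreover:*

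1. *Equality holds for all $\sigma$ iff $Q\,\Omega=\rho\rho_X^{-1}\,\Omega$.*
2. *$Q_\rho$ is a proposal that satisfies this condition. If $[\rho,\rho_X]=0$, then $Q_\rho=\rho\rho_X^{-1}$.*
3. *A proposal acting trivially on $Y'$ can satisfy the condition only if $[\rho,\rho_X]=0$.*

*Proof.* See App. B.2. ∎

The inequality is an instance of the operator Jensen inequality. The condition in (1) is of the kind known for the Belavkin-Staszewski divergence [BC20].

Parts (2) and (3) explain why the second latent system is needed. The correct posterior is the operator-product conditional $\rho\rho_X^{-1}$. It is Hermitian only under the commutation condition that appears for the operator-product construction in [LBB26]. Its action on $\Omega$, however, can always be reproduced by a positive operator on $XYY'$.

### 3.3 Expectation-maximisation

Let $\mathcal M$ be a compact set of models and $\rho_0\in\mathcal M$. Alternating minimisation of $L_Q(\sigma,\rho)$ gives the iteration
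$$
\rho_{t+1}\in\operatorname*{arg\,min}_{\rho\in\mathcal M}\ \operatorname{tr}\big[\sigma\,G_{Q_{\rho_t}}(\rho)\big]. \tag{6}
$$

**Theorem 5.** *For all data $\sigma$, the sequence $D(\sigma\|\rho_{t,X})$ is non-increasing. If all models in $\mathcal M$ are diagonal in one product basis, Eq. (6) is the classical EM algorithm. If $\mathcal M$ is convex and $\rho\preceq\lambda\rho'$ for all $\rho,\rho'\in\mathcal M$, then for $t\ge1$*
$$
D(\sigma\|\rho_{t,X})-\min_{\rho\in\mathcal M}D(\sigma\|\rho_X)\le\frac{4\lambda^2}{t+2}.
$$

*Proof.* See App. B.2. ∎

A monotone quantum EM algorithm thus exists without any PPT or commutation assumption. As in the classical case, the exact posterior need not be tractable, since $Q_\rho$ involves $\rho_X^{-1}$. We now turn to proposals that do not refer to the model at all.

## 4 One observable competes with every data extension

Fix a full-rank reference state $\eta$ on $Y$, by default the maximally mixed one, and let $\eta'$ denote $\eta^T$ acting on $Y'$. The isometry $V_0:=\eta'^{1/2}\Omega$ appends a purification of $\eta$. Put $P:=V_0V_0^\dagger$ and $P^\perp:=\mathrm{id}-P$.

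**Definition 6.** For $K\ge1$, the *damped proposal* is
$$
Q_K:=\eta'^{1/2}\,(P+KP^\perp)\,\eta'^{1/2}.
$$
We abbreviate $G_K:=G_{Q_K}$ and $L_K:=L_{Q_K}$.

This is a proposal with $\|Q_K\|\le K$, and it acts trivially on $X$. The channel in Eq. (5) then merely appends a fixed state to the data, in agreement with the no-go theorem of [LBB26]. For $K=1$ one finds $L_1(\sigma,\rho)=D(\sigma\otimes\eta\|\rho)$, the bound given by a product extension. Our main result says that increasing $K$ recovers everything that correlated extensions could gain.

**Theorem 7.** *Let $\rho$ be a model, $\sigma$ a state on $X$, and $\omega$ an extension of $\sigma$ with $\omega\preceq\kappa\,\sigma\otimes\eta$. Then every proposal $Q\succeq Q_K$, and in particular $Q_K$ itself, satisfies*
$$
D(\sigma\|\rho_X)\ \le\ L_Q(\sigma,\rho)\ \le\ D(\omega\|\rho)+\frac{\kappa}{K}\,\log\frac{eK\|Q\|}{\lambda_{\min}(\rho)} .
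$$
*For maximally mixed $\eta$ one may take $\kappa=d_Y^2$ for every extension, and $\kappa=d_Y$ for every PPT extension.*

*Proof.* See App. B.3. ∎

Minimising over $\omega$ gives Eq. (2). The extensions produced by the LS construction are PPT, so the smaller value of $\kappa$ suffices to compete with them. More generally, $\log\kappa$ measures the information that $Y$ carries about the data relative to $\eta$, and it can be small for a large latent system.

The idea of the proof is as follows. Both relative entropies in Eq. (1) are integrals of quadratic minimisation problems. The variable is an operator on $X$ for the visible divergence, and an operator on $XY$ for the joint one. The objective $L_K$ corresponds to an intermediate problem, in which the variable may act on $Y$ at a penalty of strength $K$. This penalty involves only $\sigma\otimes\eta$, yet it controls the corresponding term for every extension at once.

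Since $D_{\rm ext}(\rho_X,\rho)=0$, the bound is nearly exact whenever the model is correct. For other data it can be better than every extension by an arbitrarily large amount (App. A.2).

## 5 Measuring the bound

The operators inside $G_K$ can be exponentially ill-conditioned. We avoid handling them directly by writing the logarithm as an integral over energy thresholds. At each threshold only a bounded function of the Hamiltonian is needed, followed by an inversion with condition number at most $K$.

**Theorem 8.** *Let $A=\eta'^{1/2}e^{-M}\eta'^{1/2}$ with $M$ Hermitian on $XYY'$. Suppose we are given a block-encoding of $M/\Lambda$, with $\Lambda\ge1$, and a circuit that prepares $\eta'^{1/2}|\Omega\rangle$. Let $\delta\in(0,1/2]$ and $R:=\Lambda+\log(3K/\delta)$.*

*Then there is a measurement on a single copy of $X$ whose outcome is bounded by $65R$, and whose mean on every state $\sigma$ is within $\delta$ of $\operatorname{tr}[\sigma G_K(A)]$. It makes*
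$$
O\big(R\sqrt K\,\log^2(RK/\delta)\big)
$$
*calls to the two circuits and uses polynomially many further operations.*

*Proof.* See App. B.4. ∎

For $A=e^{-H}$ with $H$ acting on $XY$, the relevant operator is simply $M=H+\log\eta'$.

**Corollary 9.** *Let $\rho=e^{-H}/Z$ be given by a block-encoding of $H/\Lambda$ with $\Lambda\ge n$, and let $\varepsilon\in(0,1/2]$. For maximally mixed $\eta$ and a suitable $K=\tilde O(d_Y^2\Lambda/\varepsilon)$, all data states satisfy*
$$
D(\sigma\|\rho_X)\le L_K(\sigma,\rho)\le D_{\rm ext}(\sigma,\rho)+\varepsilon .
$$
*The quantity $L_K(\sigma,\rho)+S(\sigma)-\log Z$ can be estimated to within $\varepsilon$, with probability $2/3$, from $\tilde O(\Lambda^2/\varepsilon^2)$ copies of $\sigma$. The copies are measured one at a time, with $\tilde O(d_Y\Lambda^{3/2}\varepsilon^{-1/2})$ calls each.*

*Proof.* We have $\log(1/\lambda_{\min}(\rho))\le2\Lambda+n\le3\Lambda$, so the first claim follows from Eq. (2). By Lem. 3(1), the quantity to be estimated equals $\operatorname{tr}[\sigma G_K(e^{-H})]$. Apply Thm. 8 with $M=H-\log d_Y$ and $\delta=\varepsilon/2$, and average the outcomes using Hoeffding's inequality. ∎

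The term $\log Z$ does not involve the data and is present already for fully visible models. Gradients are treated in App. A.1.

The factor $d_Y$ cannot be removed, even if one is free to choose a different objective between the same two bounds.

**Proposition 10.** *Suppose an algorithm is given a block-encoding of $H/\Lambda$ and copies of $\sigma$. Suppose that with probability $2/3$ it returns a number within distance $1$ of the interval*
$$
\big[\,D(\sigma\|\rho_X),\ D_{\rm ext}(\sigma,\rho)\,\big]+S(\sigma)-\log Z .
$$
*Then its number of calls is at least proportional to $d_Y$, already for $d_X=d_Y$ and $\Lambda=O(\log d_Y)$.*

*Proof.* See App. B.4. ∎

## 6 Training guarantees

The first consequence holds for any model class, and so for every full-rank class with inference and generation in the sense of [LBB26].

**Corollary 11.** *Let $\{\rho_\theta\}$ be a class of models, and choose $K$ such that the error term in Eq. (2) is at most $\varepsilon$ on the class. If $\hat\theta$ minimises $\operatorname{tr}[\sigma G_K(\rho_\theta)]$ to within $\varepsilon$, then*
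$$
D(\sigma\|\rho_{\hat\theta,X})\le\inf_\theta D_{\rm ext}(\sigma,\rho_\theta)+2\varepsilon .
$$

*Proof.* Apply the first inequality of Eq. (2) at $\hat\theta$ and the second at an arbitrary $\theta$. ∎

The infimum is the best guarantee that training via Eq. (1) could certify, even with unlimited data and computation. It is zero if the class contains a model of the data.

In one natural case the minimisation is itself efficient. Let $\mathcal D$ be a channel from $Y$ to $X$ with positive definite Jamiołkowski operator $J=e^{-H}$, so that $\mathcal D(\nu)=\operatorname{tr}_Y[J\nu]$. Each full-rank prior $\nu$ on $Y$ defines an LS model
$$
\rho_\nu:=\mathcal D\odot^{LS}\nu=\nu^{1/2}J\,\nu^{1/2}.
$$
These models are automatically normalised, and they have inference and generation. Every full-rank PPT model is of this form, including the entangled ones [LBB26].

**Theorem 12.** *Let $0<\beta\le1/d_Y$ and $\varepsilon\in(0,1/2]$. Given a block-encoding of $H/\Lambda$ and copies of an arbitrary state $\sigma$, a quantum algorithm returns, with probability $2/3$, a prior $\hat\nu\succeq\beta\,\mathrm{id}$ with*
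$$
D\big(\sigma\|\mathcal D(\hat\nu)\big)\ \le\ \min_{\nu\succeq\beta\,\mathrm{id}}D_{\rm ext}(\sigma,\rho_\nu)+\varepsilon .
$$
*Its time, calls and number of copies are polynomial in $n$, $\Lambda$, $1/\beta$ and $1/\varepsilon$.*

*Proof.* See App. B.5. ∎

For a classical latent variable the restriction on the prior can be removed.

**Corollary 13.** *Let $\rho_i=e^{-H_i}$, for $i=1,\dots,k$, be normalised states on $X$, given by block-encodings of $H_i/\Lambda$. From copies of an arbitrary state $\sigma$ one can find, with probability $2/3$ and in time polynomial in $n,k,\Lambda,1/\varepsilon$, a probability vector $w$ such that*
$$
D\Big(\sigma\,\Big\|\sum_iw_i\rho_i\Big)\le\sum_ip_i\,D(\sigma_i\|\rho_i)+\varepsilon
$$
*for every ensemble decomposition $\sigma=\sum_{i=1}^kp_i\sigma_i$.*

*Proof.* See App. B.5. ∎

The learner thus matches the guarantee of the best labelling of the data source, without seeing any labels. It never prepares the states $\rho_i$.

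## 7 Discussion

We have shown that the two basic properties of the classical evidence bound survive for quantum data. Doubling the latent system gives objectives that are linear in the data and, with the right proposal, exact for any full-rank model (Thm. 4). A proposal that ignores both data and model already matches every data extension up to a controlled error (Thm. 7). The non-linearity found in [LBB26] therefore comes from requiring a joint state with the data as its marginal, and training can do without that requirement.

The results have three limitations. First, the cost is polynomial in the latent dimension, or in $\kappa$, rather than in the number of latent qubits. By Prop. 10, improving on this requires structure beyond black-box access to $H$. Second, the usual difficulties of energy-based models remain. We do not compute general partition functions, and we prove efficient global optimisation only in the setting of Thm. 12. Third, the exact proposal is not claimed to be efficient, and the efficient one is not claimed to be exact for data that the model describes badly.

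The natural next step is to look for proposals between $Q_K$ and $Q_\rho$. Classically, a learned encoder makes large latent spaces manageable because it approximates the posterior while remaining cheap to evaluate. The condition $Q\,\Omega=\rho\rho_X^{-1}\Omega$ says what a quantum encoder has to approximate. It is open which structured models admit such proposals with efficiently measurable loss observables.

## A Complementary material

### A.1 Gradients

Let $H_\theta=H+\theta H'$, with block-encodings of $H/\Lambda$ and $H'/\Lambda$ for some $\Lambda\ge n$. Take $\eta$ maximally mixed and set $f(\theta):=\operatorname{tr}[\sigma G_K(e^{-H_\theta})]$. We show that $f'(0)$ can be estimated to within $\varepsilon$ at a cost polynomial in $\Lambda$, $K$ and $1/\varepsilon$.

For $|\theta|\le1$, apply Thm. 8 to $M_\theta=H_\theta-\log d_Y$, with normalisation $3\Lambda$ and $\delta=2^{-k}$. The construction in App. B.4 shows that the mean outcome is a polynomial $p_k(\theta)$. It has degree at most $m_k=\mathrm{poly}(\Lambda,K)\,k^3$ and satisfies $|p_k-f|\le2^{-k}$ on $[-1,1]$.

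Markov's inequality for polynomials gives $\|p''\|_\infty\le m^4\|p\|_\infty$ on $[-1,1]$ for degree $m$. Applying it to each term of $f=p_1+\sum_{k\ge1}(p_{k+1}-p_k)$ yields
$$
\|f''\|_\infty\le m_1^4\|p_1\|_\infty+\sum_{k\ge1}m_{k+1}^4\,2^{1-k}=\mathrm{poly}(\Lambda,K).
$$
A difference quotient with inverse-polynomial step and accuracy therefore estimates $f'(0)$. The remaining part of the gradient of $L_K$ is $\partial_\theta\log Z=-\operatorname{tr}[\rho H']$. It is obtained from samples of the model, as for fully visible Boltzmann machines.

### A.2 An example where every extension is loose

Take the model $\rho_\theta$ of Eq. (4), and pure data $\psi$ with $\operatorname{tr}[\psi\mathsf Z_1]=0$. Then $D(\psi\|\rho_{\theta,X})=\log d_X$. Every extension of $\psi$ has the form $\psi\otimes\tau$, and
$$
D(\psi\otimes\tau\|\rho_\theta)=\log(2d_X\cosh\theta)-S(\tau)\ge\log d_X+\log\cosh\theta .
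$$

Now let $\eta$ be maximally mixed. The operators $\rho_\theta$ and $Q_K$ commute with $\mathsf Z_1$, with $\mathsf X_1\mathsf X_Y\mathsf X_{Y'}$, and with all operators on the other visible qubits. Since $\mathsf X_Y\mathsf X_{Y'}\Omega=\Omega$, it follows that $G_K(\rho_\theta)$ is a scalar $g$. Eq. (2) at $\sigma=\mathrm{id}/d_X$ gives $g\le\log d_X+\varepsilon$, where $\varepsilon$ is its error term. So $L_K(\psi,\rho_\theta)=g$ is within $\varepsilon$ of the truth, while every extension is off by at least $\log\cosh\theta$.

## B Proofs

### B.1 Proofs Sec. 2

**Proof of Prop. 1.** Write $d=d_X$. The derivative equals $\tanh1-\operatorname{tr}[\Phi(\sigma)\mathsf Z_1\mathsf Z_Y]$. It vanishes at $\sigma=\mathrm{id}/d=\rho_{1,X}$.

Now let $\sigma=\Pi/r$, where $\Pi$ is a Haar-random projector of rank $r=d/2^{10}$. Let $\omega_0,\omega_1\succeq0$ be the diagonal blocks of $\Phi(\sigma)$ with respect to $Y$. They sum to $\Pi/r$, so $\omega_0-\omega_1$ is supported on $\Pi$ and has operator norm at most $1/r$. By Cauchy-Schwarz,
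$$
\big|\operatorname{tr}[\Phi(\sigma)\mathsf Z_1\mathsf Z_Y]\big|^2=\big|\operatorname{tr}[(\omega_0-\omega_1)\mathsf Z_1]\big|^2\le\tfrac1r\operatorname{tr}[\Pi\mathsf Z_1\Pi\mathsf Z_1].
$$

Unitary invariance gives $\mathbb E\,\Pi^{\otimes2}=a\,\mathrm{id}+b\,\mathrm{SWAP}$ with $a=(r^2d-r)/(d^3-d)$. As $\mathsf Z_1$ is traceless, the right-hand side above has mean $ad/r\le r/d$. With probability at least $63/64$ it is therefore at most $1/16$. In that event the derivative is at least $\tanh1-1/4>1/2$.

An estimator as in the statement thus distinguishes $\mathrm{id}/d$ from the random state $\Pi/r$ with constant advantage. For a fixed ratio $d/r$, this task needs a number of copies proportional to $d$ [CHW07]. ∎

### B.2 Proofs Sec. 3

**Proof of Lem. 3.** Put $V=Q^{1/2}\Omega$ and $B=Q^{-1/2}AQ^{-1/2}$, so that $G_Q(A)=-V^\dagger(\log B)V$. Part (1) follows because $V$ is an isometry and the logarithm is operator monotone.

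For (2), write $\tilde Q=CQC^\dagger$. The polar decomposition gives $CQ^{1/2}=\tilde Q^{1/2}O$ with $O$ unitary. Then $\tilde Q^{-1/2}CAC^\dagger\tilde Q^{-1/2}=OBO^\dagger$, and the claim follows.

For (3), let $E=Q^{-1/2}\Delta Q^{-1/2}$ and $R_r=(B+r)^{-1}$. Then
$$
-\frac{d^2}{ds^2}\log(B+sE)\Big|_{s=0}=2\int_0^\infty R_rER_rER_r\,dr .
$$
Since $\|B^{-1/2}EB^{-1/2}\|\le c$, we have $0\preceq ER_rE\preceq EB^{-1}E\preceq c^2B$. Finally $\int_0^\infty R_rBR_r\,dr=\mathrm{id}$. ∎

The next two identities are used for both Thm. 4 and Thm. 7. With $V$ and $B$ as above, define for $t>0$
$$
F(t):=V^\dagger\,\frac{tB}{1+tB}\,V=\Omega^\dagger\big(Q^{-1}+(tA)^{-1}\big)^{-1}\Omega .
$$
Integration gives
$$
\int_0^TF(t)\,\frac{dt}t=V^\dagger\log(1+TB)\,V. \tag{7}
$$
The variational formula for the parallel sum [AD69], which follows by completing the square, gives
$$
\langle\psi|F(t)|\psi\rangle=\min_{\xi}\ \langle\Omega\psi-\xi|Q|\Omega\psi-\xi\rangle+t\,\langle\xi|A|\xi\rangle . \tag{8}
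$$
Here $\xi$ ranges over vectors on $XYY'$.

**Proof of Thm. 4.** Let $A_X:=\Omega^\dagger A\,\Omega$, and restrict the minimum in Eq. (8) to vectors $\xi=\Omega x$. The expression becomes $\|\psi-x\|^2+t\langle x|A_X|x\rangle$, which is minimised at $x=(1+tA_X)^{-1}\psi$. Hence $F(t)\preceq tA_X/(1+tA_X)$. Letting $T\to\infty$ in Eq. (7), we get
$$
G_Q(A)+\log A_X=\int_0^\infty\Big(\frac{tA_X}{1+tA_X}-F(t)\Big)\frac{dt}t\ \succeq\ 0 .
$$

(1) Take $A=\rho$. The integral vanishes iff, for all $t$ and $\psi$, the restricted minimiser is also the unrestricted one. By the first-order condition this means $Q\,\Omega(\psi-x)=t\rho\,\Omega x$. Since $\psi-x=t\rho_Xx$ and $x$ ranges over all vectors, this is equivalent to $Q\,\Omega\rho_X=\rho\,\Omega$, which is the stated condition.

(2) The bracket in the definition of $Q_\rho$ is block diagonal, and positive definite both on the range of $U$ and on its complement. So $Q_\rho\succ0$. From $\rho^{1/2}\Omega=U\rho_X^{1/2}$ we get
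$$
Q_\rho\,\Omega=\rho^{1/2}U\rho_X^{-1/2}=\rho\,\Omega\,\rho_X^{-1}.
$$
This is the condition in (1), and it implies $\Omega^\dagger Q_\rho\Omega=\mathrm{id}_X$. If $[\rho,\rho_X]=0$, then $\rho_X^{-1}U=U\rho_X^{-1}$. Hence $\rho_X^{-1}$ commutes with $UU^\dagger$, and the bracket equals $\rho_X^{-1}$.

(3) An operator on $XY$ is determined by its product with $\Omega$. So $J\,\Omega=\rho\rho_X^{-1}\Omega$ forces $J=\rho\rho_X^{-1}$. This is Hermitian only if $\rho$ and $\rho_X$ commute. ∎

**Proof of Thm. 5.** Put $\ell(\rho)=D(\sigma\|\rho_X)$ and $g_t(\rho)=L_{Q_{\rho_t}}(\sigma,\rho)$. By Thm. 4, $g_t\ge\ell$ on all positive definite operators, with equality at $\rho_t$. Thus
$$
\ell(\rho_{t+1})\le g_t(\rho_{t+1})\le g_t(\rho_t)=\ell(\rho_t).
$$
For diagonal models, Thm. 4(2) shows that $Q_{\rho_t}$ is the classical posterior. Then Eq. (6) minimises the data average of Eq. (3).

For the rate we follow the usual argument for smooth surrogates [Mai13]. Let $\rho^*$ minimise $\ell$ on $\mathcal M$, and set $e_t=\ell(\rho_t)-\ell(\rho^*)$ and $\Delta=\rho^*-\rho_t$. Since $g_t-\ell$ has a minimum at $\rho_t$, the two functions have the same derivative there. By convexity of $\ell$, this derivative along $\Delta$ is at most $-e_t$. Lem. 3(3) applies with $c=\lambda$ at every point of the segment from $\rho_t$ to $\rho^*$. So for $s\in[0,1]$,
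$$
\ell(\rho_{t+1})\le g_t(\rho_t+s\Delta)\le\ell(\rho_t)-se_t+\lambda^2s^2 .
$$
Thus $e_{t+1}\le(1-s)e_t+\lambda^2s^2$. Taking $s=2/(t+2)$ gives $e_t\le4\lambda^2/(t+2)$ for $t\ge1$ by induction. ∎

### B.3 Proofs Sec. 4

**Proof of Thm. 7.** The first inequality is Thm. 4. For the second, use Eqs. (7) and (8) with $A=\rho$. Write $\sigma=\sum_j\lambda_j|j\rangle\langle j|$, where the sum runs over the non-zero eigenvalues. For an operator $y$ and $\tau\succeq0$, let $\|y\|_\tau^2:=\operatorname{tr}[y\tau y^\dagger]$, which defines a seminorm. Put $a:=1+\kappa/K$.

*Step 1: assembling the minimisers.* Fix $t>0$. Let $\xi_j$ attain the minimum in Eq. (8) for the vector $|j\rangle$ and the parameter $t/\lambda_j$. Write
$$
\xi_j=(z_j\otimes\mathrm{id}_{Y'})|\Omega\rangle,\qquad |x_j\rangle:=\Omega^\dagger\eta'\xi_j,
$$
where $z_j$ is a linear map from the space of $Y$ to that of $XY$. Then
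$$
\eta'^{1/2}\big(\Omega|j\rangle-\xi_j\big)=V_0\big(|j\rangle-|x_j\rangle\big)+\eta'^{1/2}\big(\Omega|x_j\rangle-\xi_j\big).
$$
The first summand lies in the range of $P$, and the second is annihilated by $V_0^\dagger$. The second has squared norm $\operatorname{tr}[y_j\eta y_j^\dagger]$, where $y_j:=|x_j\rangle\otimes\mathrm{id}_Y-z_j$. Since $Q\succeq Q_K$, it follows that
$$
\lambda_j\langle j|F(t/\lambda_j)|j\rangle\ \ge\ \lambda_j\big\||j\rangle-|x_j\rangle\big\|^2+K\lambda_j\operatorname{tr}[y_j\eta y_j^\dagger]+t\operatorname{tr}[z_j^\dagger\rho z_j].
$$
Define $x:=\sum_j|x_j\rangle\langle j|$ on $X$ and $z:=\sum_jz_j(\langle j|\otimes\mathrm{id}_Y)$ on $XY$. Summing over $j$ gives
$$
\phi(t):=\sum_j\lambda_j\langle j|F(t/\lambda_j)|j\rangle\ \ge\ \|\mathrm{id}-x\|_\sigma^2+K\|x-z\|^2_{\sigma\otimes\eta}+t\operatorname{tr}[z^\dagger\rho z]. \tag{9}
$$

*Step 2: introducing the extension.* Since $x$ acts on $X$ only and $\omega_X=\sigma$, we have $\|\mathrm{id}-x\|_\sigma=\|\mathrm{id}-x\|_\omega$. Since $\omega\preceq\kappa\,\sigma\otimes\eta$, we have $\|x-z\|^2_{\sigma\otimes\eta}\ge\|x-z\|_\omega^2/\kappa$. The triangle and Cauchy-Schwarz inequalities give
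$$
\|\mathrm{id}-z\|_\omega^2\le a\Big(\|\mathrm{id}-x\|_\omega^2+\frac K\kappa\|x-z\|_\omega^2\Big).
$$
So Eq. (9) implies
$$
\phi(t)\ge a^{-1}\|\mathrm{id}-z\|_\omega^2+t\operatorname{tr}[z^\dagger\rho z].
$$

*Step 3: minimising over $z$.* Take eigendecompositions $\rho=\sum_kr_k|e_k\rangle\langle e_k|$ and $\omega=\sum_l\omega_l|f_l\rangle\langle f_l|$. Put $c_{kl}=\langle e_k|f_l\rangle$ and $z_{kl}=\langle e_k|z|f_l\rangle$. The last lower bound equals
$$
\sum_{k,l}\Big(\frac{\omega_l}a\,|c_{kl}-z_{kl}|^2+tr_k|z_{kl}|^2\Big).
$$
Minimising each term over $z_{kl}$ yields
$$
\phi(t)\ \ge\ \frac1a\sum_{k,l}\omega_l|c_{kl}|^2\,\frac{atr_k}{\omega_l+atr_k}. \tag{10}
$$

*Step 4: integrating.* Set $T:=K\|Q\|/\lambda_{\min}(\rho)$. Then $T\ge1$, because $\|Q\|\ge1/d_Y\ge\lambda_{\min}(\rho)$. The weights $\omega_l|c_{kl}|^2$ sum to one. Omitting terms with $\omega_l=0$ and using $a\ge1$, Eq. (10) gives
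$$
\int_0^T\phi(t)\frac{dt}t\ \ge\ \frac1a\sum_{k,l}\omega_l|c_{kl}|^2\log\Big(1+\frac{aTr_k}{\omega_l}\Big)\ \ge\ \frac{\log T-D(\omega\|\rho)}a .
$$
For an upper bound, use Eq. (7) and the inequality $\log(1+b)\le\log b+1/b$:
$$
\int_0^T\phi(t)\frac{dt}t=\sum_j\lambda_j\langle j|V^\dagger\log\Big(1+\frac{TB}{\lambda_j}\Big)V|j\rangle\ \le\ \log T-L_Q(\sigma,\rho)+\frac{\|B^{-1}\|}T .
$$
Here $B^{-1}=Q^{1/2}\rho^{-1}Q^{1/2}$, so the last term is at most $1/K$. Comparing the two bounds,
$$
L_Q(\sigma,\rho)\le\frac{D(\omega\|\rho)}a+\Big(1-\frac1a\Big)\log T+\frac1K\le D(\omega\|\rho)+\frac\kappa K(\log T+1).
$$
The last step uses $D(\omega\|\rho)\ge0$ and $\kappa\ge1$, the latter by taking traces in $\omega\preceq\kappa\,\sigma\otimes\eta$. This is the claimed inequality.

*The values of $\kappa$.* Averaging $\omega$ over conjugation by the $d_Y^2$ Weyl operators on $Y$ gives $\sigma\otimes\mathrm{id}/d_Y$. One term of this average is $\omega/d_Y^2$, so $\kappa=d_Y^2$ is always admissible. PPT states satisfy the reduction criterion $\omega\preceq\sigma\otimes\mathrm{id}$ [HH99], which gives $\kappa=d_Y$. ∎

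### B.4 Proofs Sec. 5

We use two standard facts.

**(Q)** [GSLW19] Suppose $B$ is block-encoded and $p$ is a real polynomial of degree $m$. If $B$ is Hermitian and $|p|\le1/2$ on $[-1,1]$, then $p(B)$ can be block-encoded with $O(m)$ calls. If $p$ is even and $|p|\le1$ on $[-1,1]$, the same holds for $p(\sqrt{B^\dagger B})$ and arbitrary $B$. The circuits can be computed in polynomial time.

**(P)** [Tre13, Thm. 8.2] Suppose $f$ is real on $\mathbb R$, and analytic with $|f|\le2$ on the strip $|\operatorname{Im}x|\le b$, where $b\le1$. Then $f$ is approximated on $[-1,1]$ to within $\delta'\le1/2$ by a real polynomial of degree $O(b^{-1}\log(1/(b\delta')))$. The polynomial can be taken even if $f$ is.

**Proof of Thm. 8.** *An integral formula.* Let $\Gamma:=P+K^{-1/2}P^\perp$ and $C:=\Gamma\eta'^{-1/2}$. Then $CQ_KC^\dagger=\mathrm{id}$ and $CAC^\dagger=\Gamma e^{-M}\Gamma$. Also $(C^\dagger)^{-1}\Omega=\Gamma^{-1}V_0=V_0$. Lem. 3(2) therefore gives
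$$
G_K(A)=V_0^\dagger\hat MV_0,\qquad\hat M:=-\log(\Gamma e^{-M}\Gamma),
$$
and $\|\hat M\|\le\Lambda+\log K$. For real $h$,
$$
\int_{-R}^R\frac{du}{1+e^{u-h}}=R+h+\log(1+e^{-h-R})-\log(1+e^{h-R}).
$$
Put $E_u:=V_0^\dagger(1+e^{u-\hat M})^{-1}V_0$. By the choice of $R$,
$$
\Big\|G_K(A)+R-\int_{-R}^RE_u\,du\Big\|\le e^{\|\hat M\|-R}\le\delta/3 .
$$
The operator $E_u$ is non-increasing in $u$ and lies between $0$ and $\mathrm{id}$. Replacing the integral by a Riemann sum on a uniform grid of mesh at most $\delta/3$ thus adds an error of at most $\delta/3$.

*Removing the exponentials.* Let $c_u:=(1+e^{u-M})^{-1/2}$ and $N_u:=\mathrm{id}+(K-1)\,c_uP^\perp c_u$. Since $\Gamma^{-2}=\mathrm{id}+(K-1)P^\perp$,
$$
1+e^{u-\hat M}=\Gamma\big(\Gamma^{-2}+e^{u-M}\big)\Gamma=\Gamma\,c_u^{-1}N_u\,c_u^{-1}\,\Gamma .
$$
Using $\Gamma^{-1}V_0=V_0$ once more, we obtain
$$
E_u=V_0^\dagger\,c_u\,N_u^{-1}\,c_u\,V_0 . \tag{11}
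$$
Every factor on the right is a contraction.

*Implementation.* Fix an accuracy $\delta'$. The function $x\mapsto(1+e^{u-\Lambda x})^{-1/2}$ is analytic and bounded by $1$ for $|\operatorname{Im}x|\le1/\Lambda$, because the exponential has positive real part there. By (P) and (Q) we can block-encode $\tilde c/4$, where $\tilde c$ is a real polynomial in $M$ with $\|\tilde c-c_u\|\le\delta'$. This takes $O(\Lambda\log(\Lambda/\delta'))$ calls.

The preparation circuit gives a block-encoding of $P^\perp$, and hence one of $W:=P^\perp\tilde c/4$. The even function $g(x)=(1+16(K-1)x^2)^{-1}$ is analytic and bounded by $4/3$ for $|\operatorname{Im}x|\le1/(8\sqrt K)$. It satisfies
$$
g(\sqrt{W^\dagger W})=\tilde N^{-1},\qquad\tilde N:=\mathrm{id}+(K-1)\,\tilde cP^\perp\tilde c .
$$
So $O(\sqrt K\log(K/\delta'))$ uses of $W$ block-encode $\tilde N^{-1}/2$ to within $\delta'$. As $N_u,\tilde N\succeq\mathrm{id}$, we have $\|\tilde N^{-1}-N_u^{-1}\|\le\|\tilde N-N_u\|\le3K\delta'$.

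Multiplying the factors in Eq. (11) gives a block-encoding of a Hermitian operator $\tilde E_u/32$ with $\|\tilde E_u-E_u\|=O(K\delta')$. Choose $\delta'$ of order $\delta/(RK)$, so that this error is at most $\delta/(6R)$.

*The measurement.* Draw $u$ uniformly from the grid and run the Hadamard test for this block-encoding on $\sigma$. Its outcome $b=\pm1$ has mean $\operatorname{tr}[\sigma\tilde E_u]/32$. Return $R(64b-1)$. The mean of this number is $2R\,\mathbb E_u\operatorname{tr}[\sigma\tilde E_u]-R$. By the three error bounds above, it is within $\delta$ of $\operatorname{tr}[\sigma G_K(A)]$. The number of calls is of the order of the product of the two polynomial degrees. ∎

**Proof of Prop. 10.** Let $d_X=d_Y=d$ and $\sigma=\mathrm{id}/d$. Let $\phi_1,\dots,\phi_{d^2}$ be the projectors onto a basis of maximally entangled vectors. For a string $b\in\{0,1\}^{d^2}$ with at most one non-zero entry, set
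$$
H=\Lambda\sum_j(1-b_j)\phi_j,\qquad\Lambda=2\log d+3 .
$$
A block-encoding of $H/\Lambda$ can be built from $O(1)$ queries to $b$.

If $b=0$, the lower end of the interval is $-\operatorname{tr}[\sigma\log\operatorname{tr}_Ye^{-H}]=\log d+3$. If $b_j=1$, then $\phi_j$ is an extension of $\sigma$ with $D(\phi_j\|\rho)=\log Z$, so the upper end is at most $\log d$. The algorithm therefore decides whether $b=0$. This needs a number of queries proportional to the square root of the length of $b$ [BBBV97], that is, to $d$. ∎

### B.5 Proofs Sec. 6

**Proof of Thm. 12.** The model $\rho_\nu$ is not linear in $\nu$, so we place the prior on the second latent system. Take $\eta$ maximally mixed, and for $\nu\succ0$ define
$$
f(\nu):=\operatorname{tr}\big[\sigma\,G_K(J\otimes\nu^T_{Y'})\big].
$$
Let $\mathcal P$ be the set of states $\nu\succeq\beta\,\mathrm{id}$.

*Bounds on $f$.* We have $\Omega^\dagger(J\otimes\nu^T)\Omega=\mathcal D(\nu)$. So Thm. 4 gives
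$$
D(\sigma\|\mathcal D(\nu))\le f(\nu)-S(\sigma). \tag{12}
$$
For $\nu\in\mathcal P$, let $C:=\nu_Y^{1/2}\otimes(\nu^T_{Y'})^{-1/2}$. This operator is positive definite and satisfies $C\,\Omega=\Omega$, so it commutes with $P$ and $CP=P$. Moreover $\beta\preceq C^2\preceq1/\beta$ and $C(J\otimes\nu^T)C=\rho_\nu$. By Lem. 3(2), $f(\nu)=\operatorname{tr}[\sigma G_Q(\rho_\nu)]$ for the proposal
$$
Q:=CQ_KC=\tfrac1{d_Y}\big(P+KC^2P^\perp\big).
$$
For $K\ge1/\beta$ it satisfies $Q\succeq Q_{K\beta}$ and $\|Q\|\le K/\beta$. Also $\lambda_{\min}(\rho_\nu)\ge\beta e^{-\Lambda}$. Thm. 7 now gives
$$
f(\nu)-S(\sigma)\le D_{\rm ext}(\sigma,\rho_\nu)+\frac{d_Y^2}{K\beta}\log\frac{e^{1+\Lambda}K^2}{\beta}. \tag{13}
$$
Since $d_Y\le1/\beta$, a polynomially large $K$ makes the last term at most $\varepsilon/2$. By Eqs. (12) and (13), it remains to minimise $f$ over $\mathcal P$ to within $\varepsilon/2$.

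*Estimating the gradient.* Suppose $\beta/2\preceq\nu\preceq2$. Thm. 8 with $M=H-\log\nu^T-\log d_Y$ estimates $f(\nu)$ to any inverse-polynomial accuracy and failure probability at polynomial cost. Here $\log\nu^T$ is an explicit matrix of size $d_Y$, so it can be block-encoded at polynomial cost. By Lem. 3(3), $f$ is convex, and its second derivative along $\Delta$ is at most $2\|\Delta\|^2/\lambda_{\min}(\nu)^2$. At any $\nu\in\mathcal P$, difference quotients along a basis of Hermitian matrices therefore yield a Hermitian $g$ with $\|g-\nabla f(\nu)\|\le\varepsilon/32$, again at polynomial cost.

*Minimising.* We use the Frank-Wolfe iteration [FW56] with step $s=\varepsilon\beta^2/16$. Start at $\nu_0=\mathrm{id}/d_Y$. Given $\nu_t$, estimate $g$, compute a minimiser $\nu^+\in\mathcal P$ of $\operatorname{tr}[g\nu]$ by diagonalising $g$, and set $\nu_{t+1}=(1-s)\nu_t+s\nu^+$.

Let $\nu^*$ minimise $f$ on $\mathcal P$, and put $e_t=f(\nu_t)-f(\nu^*)$. Convexity and the accuracy of $g$ give
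$$
\operatorname{tr}[\nabla f(\nu_t)(\nu^+-\nu_t)]\le-e_t+\varepsilon/16 .
$$
Together with the bound on the second derivative, this yields
$$
e_{t+1}\le(1-s)e_t+s\varepsilon/16+s^2/\beta^2=(1-s)e_t+s\varepsilon/8 .
$$
Since $\nu_0\succeq\nu^*/d_Y$, Lem. 3(1) gives $e_0\le\log d_Y$. Hence $e_t\le(1-s)^t\log d_Y+\varepsilon/8$, which is at most $\varepsilon/2$ after polynomially many steps. A union bound over all estimates completes the proof. ∎

**Proof of Cor. 13.** We may assume $\varepsilon\le1$, and by repeating a component we may assume that $k$ is a power of two. Take $J=\sum_i\rho_i\otimes|i\rangle\langle i|$, so that $\mathcal D(\nu)=\sum_i\nu_{ii}\rho_i$. Apply Thm. 12 with accuracy $\varepsilon/2$ and $\beta=\varepsilon/(4k)$, and return $w_i=\hat\nu_{ii}$.

Given a decomposition $\sigma=\sum_ip_i\sigma_i$, consider the extension $\omega=\sum_ip_i\sigma_i\otimes|i\rangle\langle i|$. Let $\nu$ be the diagonal prior with $\nu_{ii}=(1-\varepsilon/4)p_i+\beta$. Then
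$$
D(\omega\|\rho_\nu)=\sum_ip_iD(\sigma_i\|\rho_i)+\sum_ip_i\log\frac{p_i}{\nu_{ii}} .
$$
The last sum is at most $-\log(1-\varepsilon/4)\le\varepsilon/2$, which proves the claim. ∎
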